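# Metastable Reasoning without Search: Provable Benefits and a Scaling Law for Loop-Erased Self-Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning models are often fine-tuned on shortened versions of their own chains of thought (CoT). We study the simplest such procedure in the metastable Markov model of Kim, Wu, Lee and Suzuki, where $K$ clusters of size $M$ are joined by hard steps of probability $\varepsilon$. The procedure deletes every loop from a sampled CoT, fits a Markov model to what remains, and repeats. For a given target, we prove that one round gives expected hitting time $O(\sqrt M K)$ for every $\varepsilon$ and every arrangement of clusters, compared with $\widetilde\Theta(M^2K)$ after their search and RL. The student recombines loop-free traces and so loops again, which makes further rounds useful. Our main result determines the gain from every round. In a cluster with one entry, one exit and transition probabilities $O(1/M)$, a visit after $r$ rounds lasts
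$$\frac{1}{\lambda_r\|\pi\|_2}+O(1)$$
steps on average, uniformly in $r$. Here $\pi$ is the stationary law of the cluster, and $\lambda_r\sim\sqrt{2r}$ is a universal sequence obtained by iterating the Gaussian hazard rate. We also show that best-of-$N$ selection cannot replace editing, and that editing within a bounded window has a sharp threshold at width $\sqrt{2M}$.

## 1 Introduction

Long chains of thought frequently return to assertions they have already made. Several training pipelines prune such repetitions and fine-tune on the result (Yuan et al., 2026; Xu et al., 2026; Dai et al., 2026). Others keep the shortest of several unedited samples (Munkhbat et al., 2025). We would like to know how much a model can gain in this way, and how the gain depends on the number of rounds.

Kim et al. (2025) give a setting in which this can be made precise. They model CoT as a Markov chain whose easy steps form rapidly mixing clusters and whose hard steps are rare edges between clusters. Their base model reaches its target in $\widetilde\Theta(KM/\varepsilon)$ steps. A search protocol locates the hard edges, and RL raises their probability to $\widetilde\Theta(1/M)$, giving hitting time $\widetilde\Theta(KM^2)$. When defining their logic task, they also note that loops can be deleted from a valid path. This suggests a question:

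> *What happens to a metastable reasoner that is repeatedly retrained on its own loop-erased traces?*

Two effects determine the answer.

- *Erasure removes waiting.* Nearly all of the time spent waiting for a hard step is spent in loops. These can be deleted without knowing which step was hard.
- *Refitting creates loops.* A Markov student can switch between training traces wherever they meet. Its output therefore has loops even though its data has none.

### 1.1 Our Contributions

- In Section 3, we prove that one round gives hitting time $O(K\sqrt M)$. Of the assumptions of Kim et al., only rapid mixing within clusters is needed.
- In Section 4, we prove a scaling law for all rounds, with exact constants and bounded additive error per cluster. It holds for clusters with one entry, one exit and small transition probabilities, without reversibility. On difficult tasks it gives hitting time $\Theta(K+K\sqrt{M/r})$.
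- In Section 5, we show that reweighting hard edges, selecting among unedited traces, and erasing only short loops all fail to achieve this improvement.

Earlier work is discussed further in Appendix A. Appendices B–E contain the proofs.

## 2 Loop Erasure and Self-Distillation

### 2.1 Metastable CoT

Let $p$ be an irreducible kernel on a finite set $S$, partitioned into clusters $C_1,\dots,C_K$ of size at most $M$. A path is *valid* if each of its steps has positive probability under $p$. Let $s_k$ be the stochastic complement on $C_k$, that is, the kernel of the chain observed only at its visits to $C_k$. Let $\pi_k$ be its stationary law. We adopt the first assumption of Kim et al. (2025).

**Assumption 1** (dense clusters). *Each $s_k$ has pseudo-spectral gap at least $\gamma>0$, and $1/(\Lambda M)\le\pi_k(x)\le\Lambda/M$ for all $x\in C_k$.*

Implicit constants depend only on $\gamma$ and $\Lambda$ unless stated otherwise. In particular, they do not depend on the probabilities of the edges between clusters.

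Fix a target $z$, such as the end-of-proof symbol, and an input distribution $\nu$. A *trace* of a kernel $q$ is a trajectory started from $\nu$ and stopped on reaching $z$. We write $H(q)$ for its expected length.

### 2.2 Erasing and Refitting

The *loop erasure* $\mathrm{LE}(\omega)$ of a path is formed by reading its states in order. Whenever the current state is already in the retained path, we cut back to that occurrence. Otherwise we append it. This preserves validity and both endpoints.

Given a distribution of paths, let $f(x,y)$ be the expected number of steps from $x$ to $y$, and put $f(x)=\sum_yf(x,y)$. The Markov model minimizing next-state cross-entropy is $q(x,y)=f(x,y)/f(x)$. We call it the *student*. As in the distillation analysis of Kim et al., we work with population distributions.

> **Algorithm 1** (Loop-erased Self-Distillation)
>
> Set $q_0=p$. For $r=1,2,\dots$:
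> 1. Generate traces $\omega$ from $q_{r-1}$.
> 2. Let $q_r$ be the student of the distribution of $\mathrm{LE}(\omega)$.

Every $q_r$ generates valid paths. We use the following standard property of occupation measures (see Altman, 1999).

**Lemma 2.1** (students preserve edge counts). *Suppose the training paths start from $\nu$, stop on first reaching $z$, and have finite mean length. Then the student's traces have the same expected edge counts as the training paths.*

Thus refitting to unedited traces gains nothing, while $H(q_r)$ is the mean length of a loop-erased trace of $q_{r-1}$.

## 3 One Round Removes the Dependence on Hard Steps

**Theorem 3.1** (hitting time after one round). *Under Assumption 1, for every input distribution and target,*
$$H(q_1)=O(K\sqrt M).$$

The reason is a birthday effect. Once the retained path contains $u$ states of a cluster, the chain returns to one of them within about $M/u$ further visits. The retained path therefore rarely grows far beyond $\sqrt M$ states per cluster, however long the chain waits. Theorem 4.1 shows that the order is tight.

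This improvement does not require a large training set.

**Corollary 3.2** (sampling cost). *Under Assumption 1, one can sample a deterministic student whose path to $z$ has expected length $O(K\sqrt M)$ from every input. The expected number of steps drawn from $p$ is at most $2\max_{x,y}\mathbb E_x\tau_y$, where $\tau_y$ is the hitting time of $y$.*

Under the full assumptions of Kim et al., this cost is $\widetilde O(KM/\varepsilon)$, the same order as their search.

Our student is trained for one target, whereas their fine-tuned kernel serves all targets. The dependence on $\varepsilon$ also disappears in that setting.

**Proposition 3.3** (one student for all targets). *Under Assumption 1, pool the loop-erased traces of $p$ over uniformly random input–target pairs. The resulting student has*
$$\max_{x,y}\mathbb E_x\tau_y=O\big(K^2M^{3/2}\log(KM)\big).$$

## 4 A Scaling Law for Iterated Distillation

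We call a cluster $C_k$ *gated* if there are distinct $a_k,b_k\in C_k$ such that all edges entering $C_k$ end at $a_k$ and all edges leaving it start at $b_k$. Such a cluster represents a subproblem with a fixed statement and conclusion. Several hard steps may leave $b_k$, and the graph of clusters may contain cycles.

We call $C_k$ *diffuse* if $s_k(x,y)\le\Lambda/M$ for all $x,y$. Missing edges and very unlikely edges are allowed.

Define the Gaussian Mills ratio and a sequence of constants by
$$\Psi(\lambda)=\int_0^\infty e^{-\lambda t-t^2/2}\,dt,\qquad \lambda_0=0,\qquad\lambda_{r+1}=\frac1{\Psi(\lambda_r)}.$$
Equivalently, $\lambda_{r+1}=\mathbb E[\xi\mid\xi>\lambda_r]$ for a standard Gaussian $\xi$. We have $\lambda_1=\sqrt{2/\pi}$, $\lambda_2\approx1.37$ and $\lambda_r\sim\sqrt{2r}$.

**Theorem 4.1** (scaling law). *Let $C_k$ be a gated, diffuse cluster satisfying Assumption 1. Suppose that $z\notin C_k$, that $\nu(C_k\setminus\{a_k\})=0$, and that some simple valid path from the support of $\nu$ to $z$ meets $C_k$. Then the mean duration of a visit of $q_r$ to $C_k$ is*
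$$\frac1{\lambda_r\|\pi_k\|_2}+O(1),$$
*uniformly over all $r\ge1$.*

The whole geometry of the cluster enters through the single number $\|\pi_k\|_2\asymp M^{-1/2}$.

**Corollary 4.2** (hitting time after $r$ rounds). *Suppose that Assumption 1 holds, all clusters are gated and diffuse, and the inputs and target are entry gates. Let $n_{k,r}\le1$ be the expected number of crossings of $C_k$ by $q_r$. Then*
$$H(q_r)=\sum_kn_{k,r}\left(\frac1{\lambda_r\|\pi_k\|_2}+O(1)\right).$$
*If the task requires $\Omega(K)$ hard steps on average, as in Assumption 3 of Kim et al., then*
$$H(q_r)=\Theta\big(K+K\sqrt{M/r}\big).$$

After $M$ rounds the student is thus within a constant factor of the shortest-path length. The distilled meta-chain of Kim et al. also takes $O(K)$ steps, but it returns only a sequence of clusters. Here the output is a complete valid path.

To see where the recursion comes from, consider a complete cluster which the student leaves at rate $\kappa$. A loop-erased visit is longer than $n$ with probability about $e^{-\kappa n-n^2/(2M)}$. The next student keeps the mean of this distribution but again leaves at a constant rate $\kappa'$. Hence
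$$\frac1{\kappa'}\approx\int_0^\infty e^{-\kappa n-n^2/(2M)}\,dn,$$
which is the stated recursion for $\lambda=\kappa\sqrt M$.

In a general cluster, the difficulty is that retraining changes the kernel and might destroy its mixing. We prove that erasure thins all interior edges by almost the same factor. The errors remain controlled over order $M$ rounds.

## 5 Selection and Short-Range Editing Are Not Enough

We compare methods on a *ring* of $K\ge2$ complete clusters of size $M$, with $\varepsilon\le1/M$. From $b_k$, the chain moves to $a_{k+1}$ with probability $\varepsilon$, with indices taken modulo $K$. In every other case it moves to a uniform state of its current cluster. The input is $a_1$ and the target is $a_K$.

Writing $J=K-1$, we have
$$H(p)=J(1+M/\varepsilon),\qquad H(q_r)=J\big(\sqrt M/\lambda_r+O(1)\big).$$
Any method that only reweights the edges out of the states $b_k$ still needs $JM$ steps on average, because it must find each $b_k$.

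A round of *best-of-$N$ selection* draws $N$ independent traces, chooses one by an arbitrary rule, and fits a student to the law of the chosen trace.

**Theorem 5.1** (selection is slow). *On the ring, any model $q$ obtained by $r$ rounds of best-of-$N$ selection satisfies*
$$H(q)\ge\frac{JM}{2\varepsilon}\left(1-r\sqrt{\frac{\log N}{2J}}\right)_+^2.$$

Even with a perfect reward model, an improvement by more than a constant factor needs $r^2\log N=\Omega(K)$.

Next consider erasure with *window* $w$, which cuts back only if the current state is among the last $w$ retained states.

**Theorem 5.2** (window threshold). *On the ring, let $q$ be the student after one round of erasure with window $w$. Then*
$$H(q)\ge\frac{JM}\varepsilon\left(1-\frac{w(w+1)}{2M}\right).$$
*If $w(w+1)\ge(2+\delta)M$ for some $\delta\in(0,1]$, then $H(q)=O(J\sqrt M/\delta)$.*

A window slightly below $\sqrt{2M}$ saves only a constant factor. A window slightly above it removes the dependence on $\varepsilon$.

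## 6 Conclusion

Deleting repetitions and retraining speeds up a metastable reasoner without identifying its hard steps. The first round reduces the time per cluster to $O(\sqrt M)$. In gated, diffuse clusters, later rounds follow a universal inverse square-root law until that time is bounded.

**Future directions.** We have not proved the scaling law for clusters with several gates, or for clusters of bounded degree. It is also a population statement: a student trained on one loop-free trace is already a fixed point. The number of traces needed to follow the law for $r$ rounds remains open.

## References

- J. Alappattu and J. Pitman (2006). Colored loop-erased random walk on the complete graph. arXiv:math/0611775.
- E. Altman (1999). *Constrained Markov Decision Processes*. Chapman & Hall.
- E. Archer and M. Shalev (2023). The GHP scaling limit of uniform spanning trees of dense graphs. arXiv:2301.00461.
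- A. Azarmehr, S. Behnezhad and A. Ghafari (2026). Caterpillar of thoughts: the optimal test-time algorithm for large language models. arXiv:2603.22784.
- M. Camarri and J. Pitman (2000). Limit distributions and random trees derived from the birthday problem with unequal probabilities. *Electron. J. Probab.* 5.
- S. Cao (2022). Scaling limits of loop-erased Markov chains on resistance spaces via a partial loop-erasing procedure. arXiv:2201.08899.
- X. Dai et al. (2026). EvoThink: evolving thinking in large reasoning models via self-pruning and aha-moment preference optimization. arXiv:2607.19962.
- P. Doyle and J. Steiner (2011). Commuting time geometry of ergodic Markov chains. arXiv:1107.2612.
- J. Kim, D. Wu, J. D. Lee and T. Suzuki (2025). Metastable dynamics of chain-of-thought reasoning: provable benefits of search, RL and distillation. arXiv:2502.01694.
- D. Kious, C. Mailler and B. Schapira (2022). Finding geodesics on graphs using reinforcement learning. *Ann. Appl. Probab.* 32.
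- G. Lawler (2018). Topics in loop measures and the loop-erased walk. *Probab. Surveys* 15. arXiv:1709.07531.
- P. Marchal (2000). Loop-erased random walks, spanning trees and Hamiltonian cycles. *Electron. Commun. Probab.* 5.
- P. Michaeli, A. Nachmias and M. Shalev (2021). The diameter of uniform spanning trees in high dimensions. *Probab. Theory Relat. Fields* 179.
- T. Munkhbat et al. (2025). Self-training elicits concise reasoning in large language models. *Findings of ACL*.
- Y. Peres and D. Revelle (2004). Scaling limits of the uniform spanning tree and loop-erased random walk on finite graphs. arXiv:math/0410430.
- J. Schweinsberg (2006). Loop-erased random walk on finite graphs and the Rayleigh process. arXiv:math/0611155.
- S. Wei and J. Kim (2026). Provable benefits of RLVR over SFT for reasoning models: learning to backtrack efficiently. arXiv:2606.22938.
- D. Wilson (1996). Generating random spanning trees more quickly than the cover time. *STOC*.
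- C. Xu et al. (2026). STOP: structured on-policy pruning of long-form reasoning in low-data regimes. arXiv:2605.13165.
- W.-S. Yang and A. Zeleke (2004). The effect of finite memory cutoff on loop erased walk in $\mathbb Z^3$. arXiv:math/0411551.
- H. Yuan et al. (2026). Graph-based chain-of-thought pruning for reducing redundant reflections in reasoning LLMs. arXiv:2604.05643.

## A Additional Related Works

**Markov models of reasoning.** Azarmehr et al. (2026) characterize optimal rewinding for a fixed kernel. Wei and Kim (2026) show that a model which does not see its target can fail to learn backtracking from shortest paths out of one source. Our students avoid this failure because they have a fixed target or, in Proposition 3.3, are trained between all pairs of states.

**Loop-erased walks.** Square-root lengths and Rayleigh limits are known for reversible walks on high-dimensional and dense graphs (Peres and Revelle, 2004; Schweinsberg, 2006; Michaeli et al., 2021; Archer and Shalev, 2023). The scale $1/\|\pi\|_2$ comes from the birthday problem (Camarri and Pitman, 2000). The leading term of Theorem 4.1 at $r=1$ is therefore the expected one. Our contribution is the iteration and its error bound uniform in $r$. Theorem 3.1 extends the square-root upper bound to a subset of an arbitrary nonreversible chain; Cao (2022) studies loop erasure relative to subsets by another method. Appendix E uses a windowed version of the length chain studied by Alappattu and Pitman (2006). Memory cutoffs on lattices appear in Yang and Zeleke (2004).

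**Reinforcement of erased paths.** The closest learning process we know is the ant model of Kious et al. (2022). It adds weight to undirected edges along successive loop-erased walks, and finds geodesics on series-parallel graphs. Algorithm 1 instead replaces a directed kernel by its maximum likelihood refit.

## B Preliminaries

Constants $c>0$ and $\theta\in(0,1)$ may change between lines. We take $M$ larger than a suitable constant, since Theorems 3.1 and 4.1 are immediate otherwise.

### B.1 Mixing

Write $s=s_k$ and $\pi=\pi_k$. Let $\|\cdot\|$ be the operator norm on mean-zero functions in $L^2(\pi)$. The pseudo-spectral gap is $\max_m(1-\|s^m\|^2)/m$. Hence some $m\le1/\gamma$ has $\|s^m\|^2\le1-m\gamma$, and
$$\|s^t\|\le e^{(1-\gamma t)/2}.\tag{1}$$
Since $|s^t(x,y)/\pi(y)-1|\le\Lambda M\|s^t\|$, there is $t_{\rm mix}=O(\log M)$ with $s^{t_{\rm mix}}(x,y)\le2\pi(y)$.

In a diffuse cluster,
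$$\left|\frac{s^{t+2}(x,y)}{\pi(y)}-1\right|=\left|\left\langle\frac{s(x,\cdot)}\pi-1,\ s^t\Big(\frac{s(\cdot,y)}{\pi(y)}-1\Big)\right\rangle_\pi\right|\le\Lambda^4\|s^t\|.$$
So $s^{t_0}(x,y)\gtrsim1/M$ for a constant $t_0\ge2$. This remains true after deleting two states and all self-loops, which changes the remaining entries of $s^{t_0}$ by $O(M^{-2})$.

### B.2 Loop Erasure

Let $q$ be a nonnegative matrix on a finite set $V$ with spectral radius less than one. Write $G_V=(I-q)^{-1}$, and $G_V[A]$ for its principal submatrix on $A$. The weight $q(\omega)$ of a path is the product of its edge weights. For every simple path $\eta$ and disjoint sets $A_1,A_2$,
$$\sum_{\omega:\,\mathrm{LE}(\omega)=\eta}q(\omega)=q(\eta)\det G_V[\eta],\tag{2}$$
$$\det G_V[A_1\cup A_2]=\det G_V[A_1]\,\det G_{V\setminus A_1}[A_2].\tag{3}$$
See Marchal (2000), or Lawler (2018, Propositions 3.1–3.5) together with Jacobi's identity for minors.

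We also use Wilson's (1996) algorithm. For an irreducible chain and a root $z$, it samples a spanning tree directed toward $z$. The tree path from each $x$ has the law of the loop-erased trace from $x$. The expected number of sampled steps is the stationary average over $x$ of $\mathbb E_x\tau_z+\mathbb E_z\tau_x$.

**Proof of Lemma 2.1.** On $V=\{x:f(x)>0\}$, counting arrivals gives $f(y)=\nu(y)+\sum_xf(x)q(x,y)$. Every state of $V$ can reach $z$ under $q$, so $q|_V$ has spectral radius less than one. Thus $f=\nu(I-q|_V)^{-1}$, which is the vector of the student's expected visit counts. Multiplying by $q(x,y)$ gives the edge counts. ∎

### B.3 The Mills Ratio

Put
$$\rho(\lambda)=\lambda\Psi(\lambda)=\int_0^\infty e^{-t-t^2/(2\lambda^2)}\,dt.$$
This integral shows that
$$\rho(\lambda)\asymp\frac\lambda{1+\lambda},\qquad0<1-\rho(\lambda)\le\lambda^{-2},\qquad0<\rho'(\lambda)\le2\lambda^{-3},\tag{4}$$
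and that $\rho(\lambda)=1-\lambda^{-2}+O(\lambda^{-4})$. Since $\lambda_{r+1}=\lambda_r/\rho(\lambda_r)$ for $r\ge1$, the sequence increases to infinity and $\lambda_{r+1}^2-\lambda_r^2\to2$.

The function $1/\Psi$ is increasing, with derivative $1-\mathrm{Var}(\xi\mid\xi>\lambda)$. It is therefore 1-Lipschitz.

## C Proofs for One Round

### C.1 Proof of Theorem 3.1

By Lemma 2.1, it suffices to show that a loop-erased trace has $O(\sqrt M)$ states in $C_k$ on average. Run the chain forever and number its visits to $C_k$.

**Lemma C.1.** *Mark each visit according to a fixed event depending on the trajectory from that visit to the next. Let $\kappa>0$ be the probability of a mark under $\pi$. From any start, $v$ consecutive visits are all unmarked with probability at most $2^{-\lfloor v/T\rfloor}$, where $T\lesssim t_{\rm mix}+1/\kappa$.*

*Proof.* Start from $\pi$, and let $I_i$ indicate a mark at visit $i$. Let $g$ and $g^*$ be its conditional means given the state at visit $i$ and at visit $i+1$, respectively. Both have squared $L^2(\pi)$ norm at most $\kappa$. For $j>i$, the Markov property and (1) give
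$$\mathrm{Cov}(I_i,I_j)=\langle g^*-\kappa,\ s^{j-i-1}(g-\kappa)\rangle_\pi=O(\kappa\theta^{j-i}).$$
By Chebyshev's inequality, a suitable number $O(1/\kappa)$ of visits are all unmarked with probability at most $1/4$. From an arbitrary start, waiting $t_{\rm mix}$ visits first makes this probability at most $1/2$. Now repeat in blocks. ∎

Mark a visit if $z$ is hit at that visit or before the next. Let $\kappa$ be the corresponding probability, and let $N$ be the first marked visit. Let $A_i$ be the set of states of $C_k$ on the loop erasure at visit $i$. The loop-erased trace has at most $|A_N|$ states in $C_k$.

Lemma C.1 gives $\mathbb EN\lesssim t_{\rm mix}+1/\kappa$. If $\kappa\ge1/t_{\rm mix}$, we are done because $|A_N|\le N$. Otherwise $\kappa\,\mathbb EN\lesssim1$.

Fix an integer $u\ge\max(\sqrt M,2t_{\rm mix})$ and suppose $|A_N|\ge3u$. For each $j\in[u,2u)$, consider the last visit $i\le N$ to the $j$th state of $A_N$ in path order. Then $|A_i|=j$, $N-i\ge u$, and visits $i+1,\dots,N$ avoid $A_i$. These $u$ indices $i$ are distinct. Writing $v=N-i$, we obtain
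$$u\,\mathbb P(|A_N|\ge3u)\le\sum_{i\ge1}\sum_{v\ge u}\mathbb P(E_{i,v}),$$
where $E_{i,v}$ is the event that:

- $N\ge i$ and $|A_i|\ge u$;
- visits $i+1,\dots,i+v-t_{\rm mix}$ avoid $A_i$;
- visit $i+v$ is marked.

The first condition is determined at visit $i$. Given the past at that time, apply Lemma C.1 with visits to $A_i$ as the marks. The second condition has probability at most $2^{-\lfloor(v-t_{\rm mix})/T\rfloor}$, where $T\lesssim t_{\rm mix}+M/u\lesssim\sqrt M$. Given the first two conditions, the third has probability at most $2\kappa$. Therefore
$$\mathbb P(|A_N|\ge3u)\lesssim\frac{\kappa\,\mathbb EN}u\sum_{v\ge u}e^{-cv/\sqrt M}\lesssim e^{-cu/\sqrt M}.$$
Summing over $u$ proves the theorem. ∎

Corollary 3.2 follows by taking the student that follows Wilson's tree.

### C.2 Proof of Proposition 3.3

We use the energy method for commute times (see Doyle and Steiner, 2011). Let $n=|S|$. Let $f_x$ be the expected edge counts of the loop-erased trace from $x$ to a uniform target, and put $F=n^{-1}\sum_xf_x$. Inputs and targets have the same law, so $F$ has equal inflow and outflow at every state. Its total mass is $L=O(K\sqrt M)$. The student is irreducible with stationary law $F(\cdot)/L$.

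Sample Wilson's tree with a uniform root. Let $\Gamma_x$ be the tree path from $x$, and let $N_e$ count the states whose paths use $e$. Then $F(e)=\mathbb EN_e/n$, and the $j$th edge of $\Gamma_x$ has $N_e\ge j$. By Cauchy–Schwarz,
$$\sum_e\frac{f_x(e)^2}{F(e)}\le n\,\mathbb E\sum_{e\in\Gamma_x}\frac1{N_e}\le n(1+\log n).$$

For the student and $x\ne y$, set $g(v)=\mathbb P_v(\tau_x<\tau_y)$ and $R=\mathbb E_x\tau_y+\mathbb E_y\tau_x$. Write $\nabla g(v,v')=g(v)-g(v')$. Flow balance, harmonicity of $g$ off $\{x,y\}$, and the commute time identity (Kim et al., 2025, Appendix B.3) give
$$\tfrac12\sum_eF(e)\nabla g(e)^2=F(x)\,\mathbb P_x(\text{hit }y\text{ before returning to }x)=L/R.$$
Consequently,
$$1=\sum_e(f_x-f_y)(e)\nabla g(e)\le2\sqrt{n(1+\log n)}\sqrt{2L/R}.$$
Thus $R\le8nL(1+\log n)$. ∎

## D Proofs for the Scaling Law

### D.1 Regular Weights

Let $B$ be a set with $|B|\le M$. Consider a nonnegative matrix $q$ on $B$ with spectral radius $e^{-\kappa}<1$, and nonzero nonnegative vectors $\alpha,\zeta$. We call $(\alpha,q,\zeta)$ *regular* if, for a constant $t_0$,
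$$q(x,y)\lesssim\frac1M,\qquad q^{t_0}(x,y)\gtrsim\frac1M,\qquad\alpha(x)\lesssim\frac{\|\alpha\|_1}M,\qquad\zeta(x)\lesssim\frac{\|\zeta\|_1}M.$$
In Sections D.1–D.3, constants depend only on $t_0$ and the constants in these bounds.

Regularity implies $|B|\asymp M$, $\kappa\lesssim1$ and $q^{t_0}(x,y)\asymp1/M$. The right and left Perron vectors can therefore be normalized so that $h\asymp1$, $v\asymp1/M$ and $v\cdot h=1$. Define
$$P(x,y)=e^\kappa q(x,y)\frac{h(y)}{h(x)},\qquad u(x)=v(x)h(x),\qquad\sigma=\|u\|_2\asymp M^{-1/2}.$$
The kernel $P$ is stochastic with stationary law $u$. Doeblin's theorem, followed by one step using $P\lesssim1/M$, gives
$$R_t(x,y):=\frac{P^t(x,y)}{u(y)}=1+O(\theta^t)\quad(t\ge1),\qquad R_t\gtrsim1\quad(t\ge t_0).\tag{5}$$
Summing over $t$, the matrix $G=(I-q)^{-1}$ satisfies
$$G(x,y)=\frac{h(x)}{h(y)}\left(1_{x=y}+\frac{u(y)}\kappa+U(x,y)\right),\qquad|U(x,y)|\lesssim\frac1M.\tag{6}$$

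**Lemma D.1.** *If $A\subseteq B$ has $n$ elements, then*
$$\det G[A]=\big(1+u(A)/\kappa\big)\big(1+O(n/M)\big).$$

*Proof.* The factors involving $h$ cancel. Expand the determinant as the sum of the principal minors of $U+\kappa^{-1}\mathbf 1u^\top$ on $A$. Orders zero and one contribute $1+u(A)/\kappa+O(n/M)$.

In a minor of order $j$, at most one row can come from the rank-one matrix. Hadamard's inequality thus bounds the minor by $(1+j/\kappa)(c'\sqrt j/M)^j$ for a constant $c'$. There are at most $n^j/j!$ such minors. Since $n\le M$, all orders $j\ge2$ together contribute $O((n/M)^2(1+1/\kappa))$. Finally, $u(A)\asymp n/M$. ∎

**Lemma D.2.** *Let $\mu$ be a row vector with entries $\asymp1/M$. Put $\ell=(I-q)\mathbf 1$ and $\iota=\mu(I-q)$. If $0\le\ell\le\delta$ and $0\le\iota\le\delta/M$ for sufficiently small $\delta$, then*
$$u(x)=\frac{\mu(x)}{\|\mu\|_1}(1+O(\delta)),\qquad\kappa=\frac{\mu\cdot\ell}{\|\mu\|_1}(1+O(\delta)).$$

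*Proof.* By (6), entrywise,
$$\mathbf 1=G\ell=\frac{v\cdot\ell}\kappa\,h+O(\delta),\qquad\mu=\iota G=\frac{\iota\cdot h}\kappa\,v+O(\delta/M).$$
So $h$ is constant and $v$ is proportional to $\mu$, each up to relative error $O(\delta)$. This gives the first claim. The second follows from $1-e^{-\kappa}=(v\cdot\ell)/(v\cdot\mathbf 1)\le\delta$. ∎

### D.2 A Birthday Estimate

Fix $x\ne y$ with $q(x,y)>0$. Let $(Y_t)_{t\in\mathbb Z}$ be the stationary $P$-chain conditioned on $Y_0=x$ and $Y_1=y$. For a finite set $I$ of indices, let $Z_I$ indicate that the states $(Y_t)_{t\in I}$ are distinct.

We write $\mathsf e_n=e^{-cn^2/M}$, where $c$ may decrease between lines. In particular, powers of $n^2/M$ can be absorbed into $\mathsf e_n$. Put
$$g(t)=\big(1+\sigma^2t/\kappa\big)e^{-\sigma^2t^2/2}.$$

**Lemma D.3.** *Let $I=\{-i,\dots,j+1\}$ with $i,j\ge0$, and let $n=|I|$. Let $0\le W\lesssim1$ be a function of $(Y_{-i},Y_{j+1})$. Then $\mathbb EZ_I\lesssim\mathsf e_n$, and*
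$$\mathbb E\Big[WZ_I\Big(1+\frac1\kappa\sum_{t\in I}u(Y_t)\Big)\Big]=g(n)\,\mathbb EW+O\Big(\Big(\frac nM+\frac1{M\kappa}\Big)\mathsf e_n\Big).$$

*Proof.* If $n>M$, then $Z_I=0$ and the error term absorbs $g(n)$. Assume $n\le M$.

*Step 1: conditional laws.* Let $J$ be a set of at most five indices, and let $\varphi\ge0$ be a function of $Y_J$. Write $\langle\varphi\rangle$ for its mean when the arguments other than $Y_0,Y_1$ are drawn independently from $u$. Let $\mathcal F_d$ be generated by the coordinates at distance greater than $d$ from $J$, which we call *far*. We claim that for $d\ge t_0$,
$$\mathbb E[\varphi\mid\mathcal F_d]\lesssim\langle\varphi\rangle,\qquad\big|\mathbb E[\varphi\mid\mathcal F_d]-\mathbb E\varphi\big|\lesssim\theta^d\langle\varphi\rangle.\tag{7}$$

The known coordinates are the far ones together with $Y_0,Y_1$. Consider a gap between consecutive known coordinates that contains indices of $J$. Relative to independent draws from $u$, the conditional density on these indices is a product of factors $R_t$, divided by the factor across the whole gap.

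At least one end of the gap is far, since $0$ and $1$ are adjacent. By (5), the denominator is bounded below and equals $1+O(\theta^d)$. Each factor involving a far coordinate is also $1+O(\theta^d)$. The other factors are bounded and do not depend on the far coordinates. This proves (7).

*Step 2: tails and collisions.* Every finite index set $I'$ satisfies
$$\mathbb EZ_{I'}\lesssim\mathsf e_{|I'|}.\tag{8}$$
To see this, suppose at least half of its indices are positive; the other case uses the reversed chain, which also satisfies (5). Split the positive indices into an earlier and a later half. If the earlier states are distinct, they have $u$-mass $\gtrsim|I'|/M$. By (5), every $t_0$th index in the later half repeats one of them with conditional probability $\gtrsim|I'|/M$. Multiplying gives (8).

Now let $|J|\le3$, and take distinct indices $t,t'\notin J$. Discard from $I'$ the indices within distance $t_0$ of $J\cup\{t,t'\}$, and apply (7) and (8). Since $x\ne y$, this gives
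$$\mathbb E\big[\varphi\,1_{\{Y_t=Y_{t'}\}}Z_{I'}\big]\lesssim\langle\varphi\rangle\,\mathsf e_{|I'|}/M.\tag{9}$$
In particular, a union bound gives
$$\mathbb E[Z_{I\setminus J}-Z_I]\lesssim n\,\mathsf e_n/M.\tag{10}$$

*Step 3: decorrelation.* For $|J|\le3$, we claim that
$$|\mathrm{Cov}(\varphi,Z_{I\setminus J})|\lesssim\langle\varphi\rangle\,n\,\mathsf e_n/M.\tag{11}$$
Let $Z^{(d)}$ indicate distinctness on the indices of $I$ at distance greater than $d$ from $J$. These indicators increase from $Z^{(0)}=Z_{I\setminus J}$ to $1$. By (9), replacing $Z^{(0)}$ by $Z^{(t_0)}$ changes the covariance by at most a constant times the right side of (11).

For $d\ge t_0$, the increment $Z^{(d+1)}-Z^{(d)}$ is $\mathcal F_d$-measurable. It requires a collision involving one of at most six indices, so its mean is $O(n\,\mathsf e_{(n-6d-9)_+}/M)$. By (7), the covariances of all these increments with $\varphi$ have total absolute value at most a constant times
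$$\langle\varphi\rangle\frac nM\sum_d\theta^d\,\mathsf e_{(n-6d-9)_+}\lesssim\langle\varphi\rangle\frac nM\,\mathsf e_n.$$
For the last bound, split the sum at $d=n/12$ and use $n\ge n^2/M$. This proves (11).

*Step 4: probability of no repeat.* Build $I$ from $I_2=\{0,1\}$ by adding one endpoint at a time, so that $I_{m+1}=I_m\cup\{t_m\}$. Put $z_m=\mathbb EZ_{I_m}$. Then
$$z_m-z_{m+1}=\sum_{t\in I_m}\mathbb E\big[1_{\{Y_t=Y_{t_m}\}}Z_{I_m}\big].$$
Replacing $Z_{I_m}$ by $Z_{I_m\setminus\{t\}}$ in a summand matters only if three states coincide. By (7) and (8), this costs $O(m\,\mathsf e_m/M^2)$. Applying (11) and (10), the summand equals
$$z_m\,\mathbb P(Y_t=Y_{t_m})+O(m\,\mathsf e_m/M^2).$$
By (5),
$$\mathbb P(Y_t=Y_{t_m})=\sigma^2\big(1+O(\theta^{|t|}+\theta^{|t_m|}+\theta^{|t-t_m|})\big).$$
Sum over $t$ and use $1-m\sigma^2=e^{-(m+1/2)\sigma^2}+O(\sigma^2+m^2\sigma^4)$. We obtain
$$z_{m+1}=e^{-(m+1/2)\sigma^2}z_m+O\big((1+m\theta^{|t_m|})\,\mathsf e_m/M\big).$$

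An error made at step $m$ is multiplied by $e^{-(n^2-(m+1)^2)\sigma^2/2}$ before step $n$. This factor times $\mathsf e_m$ is $O(\mathsf e_n)$. Also $z_2=1$, and $|t_m|$ takes each value at most twice. Hence
$$z_n=e^{-n^2\sigma^2/2}+O(n\,\mathsf e_n/M).\tag{12}$$

*Step 5: inserting the weights.* Apply (10) and (11) to $\varphi=W$ and to $\varphi=Wu(Y_t)$:
$$\mathbb E[WZ_I]=z_n\mathbb EW+O(n\,\mathsf e_n/M),$$
$$\mathbb E[Wu(Y_t)Z_I]=z_n\mathbb E[Wu(Y_t)]+O(n\,\mathsf e_n/M^2).$$
If $t$ is at distance $d$ from $\{-i,0,1,j+1\}$, then (5) and (7) give $\mathbb E[Wu(Y_t)]=\sigma^2\mathbb EW+O(\theta^d/M)$. For bounded $d$ this estimate is trivial. Summing over $t$ and substituting (12) completes the proof. ∎

### D.3 Erasure Thins All Edges Equally

Give a path $\omega=(\omega_1,\dots,\omega_n)$ in $B$ the weight $\alpha(\omega_1)q(\omega)\zeta(\omega_n)$. Let $F(x,y)$ be the weighted total number of steps from $x$ to $y$ in these paths, so that
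$$F(x,y)=(\alpha G)(x)\,q(x,y)\,(G\zeta)(y).$$
Let $F'(x,y)$ be the corresponding total for their loop erasures.

**Proposition D.4** (uniform thinning). *For a regular triple, put $\bar n=1/(\kappa+\sigma)$. Uniformly over $x\ne y$,*
$$F'(x,y)=\rho(\kappa/\sigma)\,F(x,y)\,\big(1+O(\bar n/M)\big).$$

*Proof.* We may assume $q(x,y)>0$. Write $\rho=\rho(\kappa/\sigma)$, and define
$$A=\frac\alpha{(\alpha\cdot h)\,v},\qquad D=\frac\zeta{(v\cdot\zeta)\,h}.$$
These functions are nonnegative, bounded and have $u$-mean one. Up to a common factor, the weight of $\omega$ is $e^{-\kappa n}A(\omega_1)D(\omega_n)$ times its probability under the stationary $P$-chain.

Place the step $(x,y)$ at times $(0,1)$. Put $W_{ij}=A(Y_{-i})D(Y_{j+1})$, $I=\{-i,\dots,j+1\}$ and $n=i+j+2$. By (2), for a common factor $c_{xy}>0$,
$$\frac{F(x,y)}{c_{xy}}=\sum_{i,j\ge0}e^{-\kappa n}\,\mathbb EW_{ij},\qquad\frac{F'(x,y)}{c_{xy}}=\sum_{i,j\ge0}e^{-\kappa n}\,\mathbb E\big[W_{ij}Z_I\det G[Y_I]\big].$$
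By (5), $\mathbb EW_{ij}=1+O(\theta^i+\theta^j)$. Thus $F(x,y)/c_{xy}\asymp\kappa^{-2}$, and (4) gives $\rho F(x,y)/c_{xy}\asymp\bar n/\kappa$. It remains to prove that
$$\frac{|F'(x,y)-\rho F(x,y)|}{c_{xy}}\lesssim\frac{\bar n^2}{M\kappa}.\tag{13}$$

By Lemmas D.1 and D.3, we may replace each expectation in $F'$ by $g(n)\mathbb EW_{ij}$. The total error is at most a constant times
$$\sum_nn\,e^{-\kappa n}\Big(\frac nM+\frac1{M\kappa}\Big)\mathsf e_n\lesssim\frac{\bar n^2}{M\kappa}.$$
What remains of the difference is
$$\sum_{n\ge2}(n+O(1))\psi(n),\qquad\text{where }\psi(t)=e^{-\kappa t}(g(t)-\rho).$$
Integration by parts gives
$$\int_0^\infty te^{-\kappa t}g(t)\,dt=\frac1\kappa\int_0^\infty e^{-\kappa t-\sigma^2t^2/2}\,dt=\frac\rho{\kappa^2}.$$
So $\int_0^\infty t\psi(t)\,dt=0$. Comparing the sum with this integral bounds it by a constant times
$$\sum_{n\ge1}|\psi(n)|+\int_0^\infty|(t\psi)'|\,dt.\tag{14}$$

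If $\kappa\ge\sigma$, then $|g-1|+|tg'|\lesssim\sigma^2(t^2+t/\kappa)$ and $1-\rho\le\sigma^2/\kappa^2$. Hence $|\psi|+|t\psi'|\lesssim(\sigma/\kappa)^2e^{-\kappa t/2}$, and (14) is $O(\sigma^2/\kappa^3)$.

If $\kappa<\sigma$, then $|\psi|+|t\psi'|\lesssim(\sigma/\kappa)e^{-\sigma^2t^2/4}+e^{-\kappa t/2}$, and (14) is $O(1/\kappa)$.

In both cases (13) follows. ∎

### D.4 Proof of Theorem 4.1

Drop the cluster index from $a_k,b_k,s_k,\pi_k$. Put $B=C_k\setminus\{a,b\}$ and $\sigma_*=\|\pi\|_2$.

**Reduction to one cluster.** A simple trace that meets $C_k$ does so in a single segment $(a,\eta,b)$, where $\eta$ is a possibly empty path in $B$. Such traces have positive probability in every round, since a simple path is its own erasure.

For the kernel $q_r$, set
$$\alpha=q_r(a,\cdot)|_B,\qquad q=q_r|_B,\qquad\zeta=q_r(\cdot,b)|_B,\qquad\mathcal Z=q_r(a,b)+\alpha G\zeta.$$
Apply (2) and (3), taking $A_1$ to be the states of the trace outside $B\cup\{z\}$. Removing $a$ and $b$ disconnects $B$ from all other states. Therefore, conditional on crossing $C_k$, the loop-erased trace has a given nonempty interior $\eta$ with probability
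$$\alpha(\eta_1)\,q(\eta)\,\zeta(\eta_n)\det G[\eta]/\mathcal Z.$$

Let $f_{r+1}$ be the expected edge counts of the segment under this conditional law. Then $f_{r+1}=F'/\mathcal Z$ on $B\times B$.

For $r\ge1$, the rows of $q_r$ on $B\cup\{a\}$ are the normalized rows of $f_r$, and $q_r$ always leaves the cluster from $b$. By Lemma 2.1, a visit of $q_r$ has expected edge counts $f_r$. Thus $\mathcal Z=1$, $F=f_r$ and $f_{r+1}\le f_r$. The mean duration of a visit is
$$L_r=2+\sum_{x\in B}f_r(x),$$
which is nonincreasing in $r$.

**The first round.** The kernels $p$ and $s$ agree on all rows of the cluster except $b$. For $r=0$, diffuseness gives $\|\alpha\|_1\asymp1$. The identity $\sum_x\pi(x)s(x,b)=\pi(b)$ gives $\|\zeta\|_1\asymp1$. Together with Section B.1, this shows that the triple is regular.

Apply Lemma D.2 with $\mu=\pi|_B$. Here
$$\ell=s(\cdot,a)+s(\cdot,b),\qquad\iota=\pi(a)s(a,\cdot)+\pi(b)s(b,\cdot),$$
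so we can take $\delta=O(1/M)$. We obtain $u=\pi(1+O(1/M))$ and $\kappa\asymp1/M$. By (6), up to relative errors $O(1/M)$,
$$\alpha G=\frac{\alpha\cdot h}\kappa\,v,\qquad G\zeta=\frac{v\cdot\zeta}\kappa\,h,\qquad\mathcal Z=\frac{(\alpha\cdot h)(v\cdot\zeta)}\kappa.$$
All three are of order one, entrywise. It follows that
$$F(x,y)/\mathcal Z=\kappa^{-1}\pi(x)s(x,y)\big(1+O(1/M)\big).$$
Also $\rho(\kappa/\sigma)/\kappa=\Psi(\kappa/\sigma)/\sigma$ and $\kappa/\sigma=O(\sigma_*)$.

Proposition D.4 now gives the case $r=1$ of the invariant
$$e^{-\eta_r}m_r\,\pi(x)s(x,y)\le f_r(x,y)\le e^{\eta_r}m_r\,\pi(x)s(x,y)\qquad(x\ne y\in B),\tag{15}$$
with $m_1=1/(\lambda_1\sigma_*)$ and $\eta_1=O(\sigma_*)$.

Erasure preserves the first and last states of a path in $B$. The counts on edges at the gates are therefore the same for all $r\ge1$. The estimates above give
$$f_r(a,x),\ f_r(x,b),\ f_r(a,b)\lesssim1/M.\tag{16}$$
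In particular, both $\sum_{x\in B}f_r(a,x)$ and $\sum_{x\in B}f_r(x,b)$ equal $1-O(1/M)$.

**A later round.** Suppose (15) holds with $m_r\le m_1$, and that $\delta_r:=\eta_r+1/m_r$ is below a small constant $\delta_0$. Summing (15) and using (16),
$$f_r(x)=m_r\pi(x)\big(1+O(\delta_r)\big).\tag{17}$$
So $s/2\le q\le2s$ off the diagonal of $B$. Moreover,
$$\alpha\lesssim1/M,\qquad\|\alpha\|_1\asymp1,\qquad\zeta\lesssim1/m_r,\qquad\|\zeta\|_1\asymp M/m_r.$$
The triple is thus regular, with constants independent of $r$.

Apply Lemma D.2 with $\mu(x)=f_r(x)/m_r$, for which $\ell=\zeta$ and $\iota=\alpha/m_r$. It gives
$$\kappa=m_r^{-1}\big(1+O(\delta_r)\big),\qquad\sigma=\sigma_*\big(1+O(\delta_r)\big).$$
Set $\beta_r=1/(\sigma_*m_r)\ge\lambda_1$. By Proposition D.4, (15) holds at $r+1$ with
$$m_{r+1}=m_r\,\rho(\kappa/\sigma)\le m_r,\qquad\eta_{r+1}=\eta_r+O(\sigma_*/\beta_r).\tag{18}$$
Since $\kappa/\sigma=\beta_r(1+O(\delta_r))$, the derivative bound in (4) yields
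$$\beta_{r+1}=\frac{\beta_r}{\rho(\kappa/\sigma)}=\frac1{\Psi(\beta_r)}+O(\delta_r/\beta_r).\tag{19}$$

**Accumulation of errors.** Let $r_0=\lfloor c_0M\rfloor$ for a small constant $c_0$. We show by induction that the construction continues through round $r_0$, with $|\beta_r-\lambda_r|\le\lambda_r/2$. Initially $\beta_1=\lambda_1$.

Suppose the claim holds through round $r\le r_0$. Then $\beta_j\asymp\sqrt j$ for $j\le r$, and (18) gives
$$\delta_j\lesssim\sigma_*\sqrt j\lesssim\sqrt{c_0}.$$
For small $c_0$ this is below $\delta_0$, so the next step applies. Every error in (19) so far is $O(\sigma_*)$. Since $1/\Psi$ is 1-Lipschitz,
$$|\beta_{r+1}-\lambda_{r+1}|\lesssim r\sigma_*\lesssim\sqrt{c_0}\,\lambda_{r+1}.$$
The implicit constants do not depend on $c_0$, so a sufficiently small choice closes the induction.

For $r\le r_0$, we conclude that
$$\left|m_r-\frac1{\lambda_r\sigma_*}\right|=\frac{|\beta_r-\lambda_r|}{\sigma_*\beta_r\lambda_r}\lesssim1.$$
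Also $m_r\delta_r\lesssim1$, so (17) gives $L_r=m_r+O(1)$.

For $r>r_0$, monotonicity gives $L_r\le L_{r_0}=O(1)$, and $1/(\lambda_r\sigma_*)=O(1)$ as well. This proves the theorem for all $r$. ∎

**Proof of Corollary 4.2.** A trace is a concatenation of cluster crossings, so the formula follows from Theorem 4.1 and the strong Markov property. By Lemma 2.1, $n_{k,r}$ is the probability that a loop-erased trace of $q_{r-1}$ crosses $C_k$. Hence $\sum_kn_{k,r}$ lies between the mean minimum number of hard steps and $K$. Each crossing lasts at least two steps, so its mean duration is $\Theta(1+\sqrt{M/r})$. ∎

## E Proofs for Selection and Short-Range Editing

On the ring, a crossing starts at $a_k$, makes $T$ uniform draws from $C_k$, and takes the hard edge. The variable $T$ is geometric with mean $M/\varepsilon$.

### E.1 Proof of Theorem 5.1

Let $\mathbb P_q$ be the trace law of the current model, $\mathcal P$ the law of the selected trace, and $q'$ its student. Since $\mathcal P\le N\mathbb P_q$, we have the familiar bound $\mathrm{KL}(\mathcal P\|\mathbb P_q)\le\log N$.

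The log-likelihood ratio of $q'$ to $q$ is linear in the edge counts. Lemma 2.1 therefore gives
$$\mathrm{KL}(\mathbb P_{q'}\|\mathbb P_q)=\mathrm{KL}(\mathcal P\|\mathbb P_q)-\mathrm{KL}(\mathcal P\|\mathbb P_{q'})\le\log N.$$

Under both Markov models the $J$ crossings are independent, so this divergence is a sum over crossings. By Pinsker's inequality and Cauchy–Schwarz, one round moves the crossing laws by at most $\sqrt{\log N/(2J)}$ in total variation, on average over clusters.

Let $d_k$ be the distance of the $k$th crossing law from its original law after $r$ rounds. The triangle inequality gives $J^{-1}\sum_kd_k\le r\sqrt{\log N/(2J)}$. Since $\mathbb P(T>t)\ge1-t\varepsilon/M$, the new crossing has mean duration at least
$$\int_0^\infty(1-d_k-t\varepsilon/M)_+\,dt=\frac M{2\varepsilon}(1-d_k)^2.$$
Sum over $k$ and apply Jensen's inequality. ∎

### E.2 Proof of Theorem 5.2

Let $V_n$ be the number of retained states in the current cluster after $n$ draws, with $V_0=1$. By Lemma 2.1, $H(q)=J\,\mathbb EV_T$.

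The last $v=\min(V_n,w)$ retained states are distinct. On $\{T>n\}$, the next increment is therefore $-i$ with probability $1/M$ for each $i=0,\dots,v-1$, and $+1$ otherwise. Its mean is
$$1-\frac{v(v+1)}{2M}\ge1-\frac{w(w+1)}{2M}.$$
Summing these bounded increments up to $T$ proves the lower bound.

For the upper bound, let $v_0\le w$ be the least integer with $v_0(v_0+1)\ge(2+\delta)M$. Then $v_0=O(\sqrt M)$. When $V_n\ge v_0$, replace every downward jump of size at least $v_0$ by $+1$, which only increases $V_{n+1}^2$. On $\{T>n\}$, this gives
$$\mathbb E[V_{n+1}^2-V_n^2\mid\text{past}]\le2V_n\Big(1-\frac{v_0(v_0+1)}{2M}\Big)+1+\frac{v_0^3}M\le-\delta V_n+O(\sqrt M).$$
The final bound also holds when $V_n<v_0$, since then $V_{n+1}^2-V_n^2\le2v_0+1$.

Summing up to $T$ and using $V_T^2\ge0$, we obtain
$$\delta\sum_{n\ge0}\mathbb E[V_n1_{\{T>n\}}]\lesssim\sqrt M\cdot M/\varepsilon.$$
Each draw ends the crossing with conditional probability $\varepsilon/M$. Hence
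$$\mathbb EV_T\le\frac\varepsilon M\sum_{n\ge0}\mathbb E[(V_n+1)1_{\{T>n\}}]\lesssim\sqrt M/\delta.\qquad∎$$
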